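# The Diameter of the Admissible Set of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pivots may be needed to pass between two admissible (Pareto-optimal) vertices of a polytope without leaving the admissible set, when the preference cone is the nonnegative orthant. Suppose that the polytope is defined by $m$ inequalities, and that limits are placed on the numbers of positive and negative coefficients in each one. If no inequality may have two positive coefficients, there is only one admissible point. Otherwise, the worst-case number of pivots is

(i) at most $m^{O(\log m)}$ if no inequality may have coefficients of both signs,

(ii) $m^{\Theta(\log m)}$ if such inequalities are permitted, but only in two variables, and

(iii) $2^{\Theta(m)}$ in every remaining case.

In particular, for systems with two variables per inequality, a bound of Kalai–Kleitman type holds and is attained, up to the constant in the exponent. Case (i) contains the polynomial Hirsch problem, and there we have no matching lower bound.

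We also show that Dantzig's rule, applied to a positive objective over a polytope $\{x\ge 0: Ax\le b\}$ with $A$ nonnegative and integral, never leaves the admissible set after reaching a nondegenerate admissible vertex.

## 1. INTRODUCTION

Local search among admissible alternatives is possible because the admissible set is connected. Bitran and Magnanti [1] proved connectedness for a wide class of convex sets and preference cones. For polyhedra, it underlies the multicriteria simplex methods (Evans and Steuer [2], Yu and Zeleny [3]). At the end of [1], the authors suggest that an algorithm maximizing an increasing objective might confine itself to admissible points. They exhibit a small linear program on which the simplex method leaves the admissible set, report that this never happened in their larger experiments, and ask for an explanation.

Connectedness says nothing about what such confinement costs. How many pivots can separate two admissible vertices if every edge used must be admissible? Which features of the constraints govern this number? When does an ordinary pivot rule remain admissible without being told to?

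In this paper, we study these questions for polytopes ordered by the nonnegative orthant. Section 2 fixes terminology. Section 3 gives upper bounds. We show that if only $r$ of the $m$ constraints have coefficients of both signs, then every admissible vertex is joined to an optimum of any positive objective by an improving admissible path of $2^r m^{O(\log m)}$ edges. If any number of constraints have both signs, but each of these involves just two variables, then the graph of admissible edges has diameter $m^{O(\log m)}$. Section 4 constructs polytopes whose admissible sets are long arcs and obtains the classification described in the abstract (Theorem 4.1), which is our main result. Section 5 gives a condition on the columns of the constraint matrix under which Dantzig's rule stays admissible. The final section describes what remains open.

We have not found this diameter problem in the literature, but our analysis draws on several earlier developments. The usual proof of connectedness follows a parametric objective. Murty [4] and Goldfarb [5] showed that parametric paths can be exponentially long, and Gärtner, Helbling, Ota and Takahashi [6] did so with two variables per inequality; see also Black and Xue [7]. Exponential examples with unrestricted signs are therefore to be expected. Kalai and Kleitman [8] and Kalai [9] proved quasi-polynomial bounds for the full graph of a polyhedron (refinements include [10] and [11]). Their argument needs each facet to be connected, whereas the admissible part of a facet can have many components. We adapt it by recursing only on constraints with nonnegative coefficients.

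For constraints in two variables we add a doubling argument due to Nelson [12] and Gusfield [13]. The matching lower bound rests on Carstensen's theorem on parametric shortest paths [14], [15], [16], through a perturbation used by Foschini, Hershberger and Suri [17] for time-dependent networks. Our exponential examples iterate the tent map; Hrubeš and Yehudayoff [18] study related growth in monotone circuits. The form of the classification was suggested by the dichotomy of Gopalan, Kolaitis, Maneva and Papadimitriou [19] for Boolean solution graphs.

## 2. PRELIMINARIES

Throughout,
$$X=\{x\in R^n: a_i\cdot x\le b_i,\ i=1,\dots,m\}$$
is nonempty and bounded, so that $n<m$, and every $a_i\neq0$. We call the $m$ inequalities *rows*. A point $x\in X$ is *admissible* if no other point $y\in X$ satisfies $y\ge x$, and $A(X)$ is the set of admissible points. We write $c>0$ when every component of $c$ is positive.

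**Proposition 2.1.** *For $x\in X$, the following conditions are equivalent:*

*(i) $x\in A(X)$;*

*(ii) no nonzero $z\ge0$ satisfies $a_i\cdot z\le0$ for every row that is tight at $x$;*

*(iii) $x$ maximizes $w\cdot x$ over $X$ for some $w>0$.*

The equivalence of (i) and (ii) is immediate. For (iii), see [2] or [1, Proposition 4.2]. By (iii), a face lies in $A(X)$ as soon as one of its relative interior points does. We call such a face admissible.

**Definition 2.1.** The *admissible diameter* $\delta(X)$ is the diameter of the graph of admissible vertices and edges. The *admissible height* $h(X)$ is the least number with the following property: for every $c>0$, every admissible vertex is joined to a maximizer of $c\cdot x$ by a path of at most $h(X)$ admissible edges, each of which increases $c\cdot x$.

A pivot rule that never leaves $A(X)$ needs at least $h(X)$ pivots for some objective and starting vertex. Also,
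$$\delta(X)\le h(X),$$
because every admissible vertex is the unique maximizer of some $c>0$. To obtain $c$, add to the vector $w$ in (iii) a small multiple of any objective that is maximized only at that vertex.

A row has *type* $(p,q)$ if it has $p$ positive and $q$ negative coefficients. It is a *packing* row if $q=0$, a *covering* row if $p=0$, and *mixed* otherwise. A row of type $(1,1)$ is a *link*. More generally, a *packing inequality* is any inequality $g\cdot x\le\beta$ that is valid on $X$ and has $g\ge0$, $g\ne0$. Covering rows play no part in condition (ii).

Given a finite family $\mathcal H$ of valid inequalities, let $I(x)$ be the set of its members that are tight at $x$. For $R\subseteq\mathcal H$, let
$$F_R=\{x\in X: R\subseteq I(x)\}.$$
This is a face of $X$, possibly empty. Once an objective $c$ is fixed, we call a maximizer of $c\cdot x$ over $F_R$ an *$R$-optimal* point.

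**Lemma 2.1.** *Let $\mathcal H$ consist of packing inequalities and let $c>0$. If $x\in A(X)\cap F_R$ is not $R$-optimal, then some admissible face $G\subseteq F_R$ contains both $x$ and a point with a larger objective value.*

Proof: If $y\in F_R$, $y'\in X$ and $y'\ge y$, then $y'\in F_R$. Hence every maximizer of a positive objective over $F_R$ is admissible.

Choose $w>0$ that is maximized over $X$ at $x$, and put $w_\theta=(1-\theta)w+\theta c$. Let $\theta$ be the largest number in $[0,1]$ for which $x$ maximizes $w_\theta$ over $F_R$. Then $\theta<1$, and the maximizers of $w_\theta$ over $F_R$ form an admissible face $G$ containing $x$. For $\theta'$ slightly larger than $\theta$, some vertex $y$ of $G$ satisfies $w_{\theta'}\cdot y>w_{\theta'}\cdot x$. Since $w_\theta\cdot y=w_\theta\cdot x$ and $w_{\theta'}$ is a convex combination of $w_\theta$ and $c$, we have $c\cdot y>c\cdot x$. ■

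**Remark 2.1.** Logarithms are to base 2, and all constants in asymptotic notation are absolute. The *pieces* of a continuous piecewise linear function of one variable are the maximal intervals on which it is affine. We set
$$K(M)=(2n+2)^{\lceil\log(M+1)\rceil},$$
so that $K(m)\le m^{O(\log m)}$.

## 3. UPPER BOUNDS

### 3.1 Halving

We use the Kalai–Kleitman recursion in a form that involves only a chosen family of inequalities and allows any notion of an improving step.

**Lemma 3.1.** *Let $X\subseteq R^n$ be a polytope, let $c\in R^n$, and let $\mathcal H$ be a family of $M$ valid inequalities. Let $V\subseteq X$, and suppose that certain pairs $(x,y)$ of points of $V$ with $c\cdot y>c\cdot x$ are designated as steps. Assume that*

*(H1) if $x\in V\cap F_R$ is not $R$-optimal, there is a step from $x$ to a point of $F_R$; and*

*(H2) if $x\in V$ and $R=I(x)$, then at most $\tau$ steps lead from $x$ to a point $y\in F_R$ that is $R$-optimal or has $I(y)\ne R$.*

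*Then at most $(\tau+1)K(M)$ steps lead from any point of $V$ to a maximizer of $c\cdot x$ over $X$.*

The proof is given in the Appendix. A special case is the known bound for ordinary paths [8], [9], with different constants.

**Corollary 3.1.** *Let $G$ be a face of $X$ and let $c\in R^n$. From any vertex of $G$, at most $K(m)$ improving edges of $G$ lead to a maximizer of $c\cdot x$ over $G$. In particular, the graph of $G$ has diameter at most $K(m)$.*

Proof: Apply the lemma to $G$, with $\mathcal H$ the set of rows, $V$ the set of vertices, and improving edges as steps. A vertex $x$ is the only point of $F_{I(x)}$, so $\tau=0$. ■

Two kinds of admissible steps will be used. For *edge steps*, $V$ is the set of admissible vertices and the steps are the improving admissible edges. For *segment steps*, $V=A(X)$ and the steps are the improving line segments contained in $A(X)$. If $c>0$ and $\mathcal H$ consists of packing inequalities, Lemma 2.1 gives (H1) for both kinds. Only (H2) will need to be checked.

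### 3.2 Few Mixed Rows

**Proposition 3.1.** *Let $\mathcal H$ be a family of $M$ packing inequalities and let $\mathcal M$ be a set of $r$ rows. Suppose that, for each $x\in A(X)$, the members of $\mathcal H\cup\mathcal M$ that are tight at $x$ define an admissible face. Then*
$$h(X)\le 2^r\,(K(m)+2)\,K(M).$$

Proof: We verify (H2) for edge steps. Let $x$ be an admissible vertex and let $R=I(x)$. Let $T$ be the set of rows of $\mathcal M$ that are tight at $x$, and let $G_T$ be the face of $F_R$ on which they are all tight. By hypothesis, $G_T$ is admissible.

Move to a best vertex of $G_T$, using at most $K(m)$ edges. Stop if this vertex is $R$-optimal. Otherwise, take one further step in $F_R$, by (H1). Stop if the new vertex $x'$ has $I(x')\ne R$, and otherwise repeat the procedure from $x'$.

The objective value now exceeds its maximum on $G_T$, so the set $T$ never recurs. Thus (H2) holds with $\tau=2^r(K(m)+1)$, and Lemma 3.1 applies. ■

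Take $\mathcal H$ to be the packing rows and $\mathcal M$ the mixed rows. Proposition 2.1(ii) supplies the hypothesis, and we obtain:

**Theorem 3.1.** *If $X$ has $r$ mixed rows, then $\delta(X)\le h(X)\le 2^r m^{O(\log m)}$.*

### 3.3 Links

In this subsection, we assume that every mixed row is a link. The number of links is unrestricted.

Write a link as $x_j\le\alpha x_l+\beta$ with $\alpha>0$, and regard it as an arc from $l$ to $j$. Composing the affine maps along a walk from $s$ to $j$ gives an increasing affine function $\psi$ such that $x_j\le\psi(x_s)$ on $X$. We call $\psi$ a *walk function* from $s$ to $j$. The empty walk gives the identity. Let
$$B=m(2n)^{\lceil\log n\rceil}\le m^{O(\log m)}.$$

**Lemma 3.2.** *For all $s$ and $j$, there is a set $\Phi_{sj}$ of at most $B$ walk functions from $s$ to $j$ with the following property. If $\psi$ comes from a walk from $s$ to $j$ with at most $n$ arcs, then $\min_{\varphi\in\Phi_{sj}}\varphi(\xi)\le\psi(\xi)$ for every real $\xi$.*

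Proof: Let $f^k_{sj}$ be the pointwise minimum of the functions of all walks from $s$ to $j$ with at most $2^k$ arcs, when there are any. It is concave and strictly increasing, and
$$f^{k+1}_{sj}=\min_l\ f^k_{lj}\circ f^k_{sl},$$
the minimum being over those $l$ for which both factors exist.

Suppose that every $f^k_{sj}$ has at most $B_k$ pieces; we may take $B_0=m$. Each composition above is concave and has at most $2B_k$ pieces, so it is a minimum of at most $2B_k$ affine functions. Hence $f^{k+1}_{sj}$ has at most $2nB_k$ pieces. For $k=\lceil\log n\rceil$, let $\Phi_{sj}$ consist of the affine functions giving the pieces of $f^k_{sj}$. ■

Let $\bar x_j$ be the maximum of the $j$th coordinate over $X$.

**Lemma 3.3.** *Let $x\in A(X)$ and $1\le j\le n$. Then either $x_j=\bar x_j$, or $x_j=\varphi(x_s)$ for some $s$ in the support of a packing row tight at $x$ and some $\varphi\in\Phi_{sj}$.*

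Proof: Let $W$ consist of $j$ and all indices from which $j$ can be reached along links that are tight at $x$.

Suppose first that some $s\in W$ lies in the support of a tight packing row. A simple path of tight links from $s$ to $j$ gives a function $\psi$ with
$$x_j=\psi(x_s)\ge\min_{\varphi\in\Phi_{sj}}\varphi(x_s)\ge x_j,$$
and the second alternative holds.

Now suppose that there is no such $s$, and that some $y\in X$ has $y_j>x_j$. Set $z_l=\max(y_l-x_l,0)$ for $l\in W$ and $z_l=0$ otherwise. Then $z\ge0$, $z\ne0$, and $a_i\cdot z=0$ for every tight packing row. Consider a tight link $x_k\le\alpha x_l+\beta$. If $k\notin W$, then $z_k=0\le\alpha z_l$. If $k\in W$, then $l\in W$ and $y_k-x_k\le\alpha(y_l-x_l)$, so again $z_k\le\alpha z_l$. Thus $z$ violates Proposition 2.1(ii). Therefore $x_j=\bar x_j$. ■

The next result is the central step. The tight packing rows block some of the coordinates. We move these along a straight line and keep all the others as large as possible.

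**Proposition 3.2.** *Let $c>0$ and let $\mathcal H$ be the set of packing rows. Then (H2) holds for segment steps with $\tau=n(nB+1)$.*

Proof: Let $x\in A(X)$ and $R=I(x)$. We may assume that $x$ is not $R$-optimal. Let $x^*$ be $R$-optimal, and let $D$ be the union of the supports of the rows in $R$. For $0\le t\le1$, define
$$\ell(t)=x+t(x^*-x),\qquad Z(t)=\{y\in X: y_s=\ell_s(t)\text{ for all }s\in D\},$$
$$\gamma_j(t)=\max\{y_j:y\in Z(t)\}.$$
Then $\ell(t)\in Z(t)\subseteq F_R$. By parametric linear programming, each $\gamma_j$ is continuous, concave and piecewise linear. Let $t_0$ be the least $t$ for which a packing row outside $R$ is tight at some point of $Z(t)$. If there is no such $t$, let $t_0=1$.

We first observe:

(3.1) if $y$ is a maximal element of $Z(t)$ and $I(y)=R$, then $y=\gamma(t)$.

Indeed, let $y'\in Z(t)$. The componentwise maximum $y\vee y'$ satisfies every covering row and every link. It agrees with $y$ on $D$, so it also satisfies the rows in $R$. The other packing rows are slack at $y$. A short move from $y$ toward $y\vee y'$ therefore stays in $Z(t)$, and maximality forces $y'\le y$.

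By (3.1), $\gamma(0)=x$. All points of $Z(0)$ thus lie below $x$, and so $t_0>0$. For $t<t_0$, every point $y$ of $Z(t)$ has $I(y)=R$, and (3.1) gives $\gamma(t)\in Z(t)$. By continuity, $\gamma(t_0)\in Z(t_0)$ as well.

For $t\le t_0$, the point $\gamma(t)$ is admissible. For if $y\in X$ and $y\ge\gamma(t)$, the rows in $R$ force $y$ to agree with $\gamma(t)$ on $D$. Then $y\in Z(t)$, and so $y=\gamma(t)$.

Since $\gamma(t_0)$ is the greatest element of $Z(t_0)$, either a packing row outside $R$ is tight at $\gamma(t_0)$, or $t_0=1$ and $\gamma(1)\ge x^*$ is $R$-optimal.

Next we count pieces. For $t<t_0$, Lemma 3.3 shows that $\gamma_j(t)$ equals $\bar x_j$ or $\varphi(\ell_s(t))$ for some $s\in D$ and $\varphi\in\Phi_{sj}$. These are at most $nB+1$ affine functions of $t$. On each of its pieces in $[0,t_0]$, $\gamma_j$ coincides with one of them, and by concavity different pieces use different functions. Hence $\gamma$ has at most $n(nB+1)$ pieces on $[0,t_0]$.

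Finally, the function $\max\{c\cdot y:y\in Z(t)\}$ is concave on $[0,1]$, is largest at $t=1$, and equals $c\cdot\gamma(t)$ for $t\le t_0$. It increases strictly up to the first time $t_1$ at which it attains its maximum. The pieces of $\gamma$ on $[0,\min(t_0,t_1)]$ are the required steps. ■

**Theorem 3.2.** *Suppose that every mixed row of $X$ is a link. Then*

*(a) for each $c>0$, every admissible point is joined to a maximizer of $c\cdot x$ by at most $m^{O(\log m)}$ improving line segments in $A(X)$;*

*(b) $\delta(X)\le m^{O(\log m)}$; and*

*(c) $h(X)\le m^{O(\log^2m)}$.*

Proof: Part (a) follows from Proposition 3.2 and Lemma 3.1.

For (b), let $x$ and $x'$ be distinct admissible vertices, and choose $c>0$ with unique maximizer $x'$. Join $x$ to $x'$ by $N\le m^{O(\log m)}$ segments as in (a). Let $G_k$ be the smallest face containing the $k$th segment. The midpoint of the segment is in the relative interior of $G_k$, so $G_k$ is admissible. Consecutive faces intersect and hence share a vertex. By Corollary 3.1, at most $N\,K(m)$ admissible edges join $x$ to $x'$.

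For (c), let $\mathcal H$ consist of the bounds $y_j\le\bar x_j$ and the valid inequalities
$$(a_i\cdot y-b_i)+\frac{a_{is}}{\alpha}\bigl(y_j-\varphi(y_s)\bigr)\le0. \tag{3.2}$$
Here $i$ ranges over the packing rows, $s$ over the support of $a_i$, $j$ over all indices, and $\varphi(\xi)=\alpha\xi+\beta$ over $\Phi_{sj}$. In (3.2), the term $a_{is}y_s$ cancels against the one coming from $\varphi$. So (3.2) is a packing inequality with a positive coefficient on $y_j$.

By Lemma 3.3, at an admissible point every index lies in the support of a tight member of $\mathcal H$. Conversely, any point of $X$ with this property is admissible. Proposition 3.1 therefore applies with $r=0$ and $M\le n+mn^2B$. Since $\log M=O(\log^2m)$, the bound follows. ■

## 4. LOWER BOUNDS AND CLASSIFICATION

### 4.1 Long Admissible Arcs

In each construction below, $A(X)$ is an arc $\{\gamma(t)\}$ parametrized by one of the coordinates. The admissible graph is then a path, and $\gamma$ is affine on each of its edges. Consequently, for any vector $g$, $\delta(X)$ is at least the number of pieces of $g\cdot\gamma(t)$. The same number bounds from below the count of segments in any polygonal path in $A(X)$ between the two ends.

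**Lemma 4.1.** *For $3\le j\le n$, let $f_j$ be the minimum of finitely many nondecreasing affine functions of $x_1,\dots,x_{j-1}$. Put $\lambda_1=\lambda_2=0$ and choose $\lambda_j<f_j(\lambda_1,\dots,\lambda_{j-1})$. Let $X$ be defined by*
$$x_1+x_2\le1,\qquad x_j\le f_j(x_1,\dots,x_{j-1})\ \ (j\ge3),\qquad x\ge\lambda .$$
*Then $A(X)=\{\gamma(t):0\le t\le1\}$, where $\gamma_1=t$, $\gamma_2=1-t$ and $\gamma_j=f_j(\gamma_1,\dots,\gamma_{j-1})$. The ends of this arc are joined by $2n-3$ edges of $X$.*

Proof: By induction on $j$, $X$ is bounded and $\gamma(t)\in X$. If $x_1+x_2<1$, then $x_1$ alone can be increased. If $x_j<f_j(x_1,\dots,x_{j-1})$, then $x_j$ alone can be increased. So every admissible point lies on the arc. Conversely, a point of $X$ above $\gamma(t)$ has the same first two coordinates as $\gamma(t)$, and inductively equals it.

Starting at $\gamma(0)$, lower $x_n,x_{n-1},\dots,x_3$ in turn to their lower bounds. Move $(x_1,x_2)$ from $(0,1)$ to $(1,0)$, and then raise $x_3,\dots,x_n$ in turn. Each move keeps $n-1$ linearly independent rows tight, and so traverses an edge. ■

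We use the following theorem of Carstensen [14]; see [15], and [16, Theorem 1] for a detailed proof. *For every large $N$, there is a simple acyclic digraph with $N$ nodes, including a source and a sink, and with arc lengths $\omega_e(t)$ affine in a real parameter $t$, such that the length of a shortest source–sink path has $N^{\Omega(\log N)}$ pieces.*

**Proposition 4.1.** *There are polytopes with at most $m$ rows, all of types $(2,0)$, $(1,1)$ and $(0,1)$, for which $\delta(X)\ge m^{\Omega(\log m)}$.*

Proof: Take such a digraph, and let $Q$ be the number of pieces. Rescale $t$ so that all breakpoints lie in $(0,1)$, and delete the nodes that cannot be reached from the source. Give the source the index $1$, and give the other nodes the indices $3,\dots,n$ in topological order. Apply Lemma 4.1 with
$$f_j=\min_{e=(l,j)}\{x_l+\varepsilon\,\omega_e(x_l)\}.$$
For small $\varepsilon>0$ these affine maps are increasing, so the corresponding rows are links. There are $O(N^2)$ rows in all.

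The sink coordinate of $\gamma(t)$ is $\min_\pi\psi_{\pi,\varepsilon}(t)$. Here $\pi$ ranges over the source–sink paths, and $\psi_{\pi,\varepsilon}$ is the composition of the maps along $\pi$. As $\varepsilon\to0$,
$$\frac{\psi_{\pi,\varepsilon}(t)-t}{\varepsilon}\ \longrightarrow\ \sum_{e\in\pi}\omega_e(t).$$

Suppose that the sink coordinate has fewer than $Q$ pieces on $[0,1]$ for arbitrarily small $\varepsilon$. There are finitely many sets of paths. Hence one set of fewer than $Q$ paths attains the minimum throughout $[0,1]$ for a sequence $\varepsilon\to0$. In the limit, that set contains a shortest path for every $t\in[0,1]$, which is impossible. So $\delta(X)\ge Q$ for small $\varepsilon$. ■

If mixed rows may have a third variable, exponential growth appears.

**Proposition 4.2.** *For each $L\ge1$, there is a polytope with $5L+3$ rows, of types $(2,0)$, $(1,1)$, $(1,2)$ and $(0,1)$, for which $\delta(X)\ge2^L$.*

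Proof: Apply Lemma 4.1 to the variables $u_0,v_0,\dots,u_L,v_L$, with $u_0+v_0\le1$ and
$$u_k\le4u_{k-1}+1,\qquad u_k\le4v_{k-1}+1,\qquad v_k\le2u_{k-1}+2v_{k-1}\qquad(1\le k\le L).$$
On the admissible arc, the differences $\Delta_k=u_k-v_k$ satisfy
$$\Delta_0=2t-1,\qquad \Delta_k=1-2|\Delta_{k-1}|.$$
The map $\xi\mapsto1-2|\xi|$ sends each half of $[-1,1]$ onto the whole interval. Hence $\Delta_L$ has $2^L$ pieces. ■

This polytope has $3L$ mixed rows, so the exponential dependence on $r$ in Theorem 3.1 cannot be avoided.

Rows of type $(2,1)$ call for a different device. They impose lower bounds on the later variables of the recursion, and admissibility does not by itself make lower bounds tight. We force them to be tight with a feedback row.

**Proposition 4.3.** *For each $L\ge1$, there is a polytope with $5L+6$ rows, of types $(2,1)$, $(1,1)$, $(1,0)$ and $(0,1)$, for which $\delta(X)\ge2^L$.*

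Proof: The variables are $t,u_0,v_0,\dots,u_L,v_L$. Let $\mu=1+2^{-L-1}$, and impose
$$v_0+t\le u_0, \tag{4.1}$$
$$u_{k-1}-4^{-k}\le u_k,\qquad v_{k-1}-4^{-k}\le u_k,\qquad \tfrac12(u_{k-1}+v_{k-1})\le v_k\qquad(1\le k\le L), \tag{4.2}$$
$$\tfrac\mu2\,(u_L+v_L)\le v_0. \tag{4.3}$$
Add the bounds $-1\le t\le1$ and $u_k,v_k\ge-\Lambda$, where $\Lambda$ is chosen below. Say that each row in (4.1)–(4.3) is *owned* by the variable on its right side. We claim that a point of $X$ is admissible if and only if every $u_k$ and every $v_k$ owns a tight row.

Suppose that each of them does, and let $z\ge0$ satisfy the homogeneous forms of the tight rows. Write $z(u_k)$ for the component of $z$ corresponding to $u_k$, and similarly for the other variables. By induction on $k$, every $z(u_k)$ and $z(v_k)$ is at least $z(v_0)$. Since $\mu>1$, row (4.3) forces $z(v_0)=z(u_L)=z(v_L)=0$. The rows owned by $v_L,\dots,v_1$ then force all $z(u_k)$ and $z(v_k)$ to vanish, and (4.1) gives $z(t)=0$. So the point is admissible. The same argument shows that $X$ has no direction of recession.

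Conversely, suppose that some variable among the $u_k$ and $v_k$ owns no tight row. We construct a direction $z$, with $z(t)=0$, that violates Proposition 2.1(ii).

If the variable is $v_0$, let all components other than $z(t)$ equal $1$.

Otherwise, let $k_0$ be the subscript of the variable, and set its component to $0$. Put $z(v_k)=\frac12(z(u_{k-1})+z(v_{k-1}))$ for $k>k_0$, and set all remaining components to $1$. All components lie in $[0,1]$, so $z$ satisfies the homogeneous rows (4.1) and (4.2) owned by the other variables. Moreover,
$$\tfrac12\bigl(z(u_L)+z(v_L)\bigr)=1-2^{-(L-k_0+1)}\le1-2^{-L-1}<1/\mu ,$$
so $z$ satisfies the homogeneous form of (4.3). This proves the claim.

Admissible points are thus characterized by equality in (4.1) and (4.3), together with
$$u_k=\max(u_{k-1},v_{k-1})-4^{-k},\qquad v_k=\tfrac12(u_{k-1}+v_{k-1}).$$
The recursion determines every $u_k-v_0$ and $v_k-v_0$ as a continuous function of $t$. Since $\mu\ne1$, equality in (4.3) then determines $v_0$. Choose $\Lambda$ so large that these points satisfy the lower bounds for all $t\in[-1,1]$.

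Then $A(X)$ is an arc parametrized by $t$. On it, $\Delta_k=4^k(u_k-v_k)$ satisfies $\Delta_0=t$ and $\Delta_k=2|\Delta_{k-1}|-1$. Hence $\Delta_L$ has $2^L$ pieces. ■

### 4.2 The Classification

Let $\Gamma$ be a set of permitted types. We assume that $\Gamma$ contains $(1,0)$ and $(0,1)$, so that bounds on variables are allowed. We also assume that it is closed downward: with $(p,q)$ it contains every nonzero type $(p',q')\le(p,q)$. Let $\delta_\Gamma(m)$ and $h_\Gamma(m)$ be the largest values of $\delta(X)$ and $h(X)$ over polytopes, in any dimension, defined by at most $m$ rows with types in $\Gamma$.

**Theorem 4.1.** *Exactly one of the following cases occurs.*

*(a) $(2,0)\notin\Gamma$. Then $\delta_\Gamma(m)=h_\Gamma(m)=0$.*

*(b) $(2,0)\in\Gamma$ and $(1,1)\notin\Gamma$. Then $\delta_\Gamma(m)\le h_\Gamma(m)\le m^{O(\log m)}$.*

*(c) $\Gamma$ contains $(2,0)$ and $(1,1)$, but neither $(2,1)$ nor $(1,2)$. Then*
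$$\delta_\Gamma(m)=m^{\Theta(\log m)}\qquad\text{and}\qquad m^{\Omega(\log m)}\le h_\Gamma(m)\le m^{O(\log^2m)}.$$

*(d) $\Gamma$ contains $(2,0)$ and at least one of $(2,1)$ and $(1,2)$. Then $\delta_\Gamma(m)$ and $h_\Gamma(m)$ are both $2^{\Theta(m)}$.*

Proof: Downward closure makes the cases exclusive and exhaustive.

In case (a), every row has at most one positive coefficient. Then $X$ is closed under componentwise maxima and has a greatest element (compare Cottle and Veinott [20]). That element is the only admissible point.

In case (b) there are no mixed rows, and Theorem 3.1 applies. In case (c) every mixed row is a link, and Theorem 3.2 and Proposition 4.1 apply.

In case (d), Proposition 4.2 or Proposition 4.3 gives the lower bound. For the upper bound, Lemma 2.1 provides an improving admissible path to an optimum, and $X$ has at most $2^m$ vertices. ■

Systems with two variables per inequality fall under case (c). By Lemma 4.1, the two distant vertices in Propositions 4.1 and 4.2 are fewer than $2n$ edges apart in the full graph of $X$. Their superpolynomial distance is due entirely to the requirement of admissibility.

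## 5. DANTZIG'S RULE

We turn to the behavior reported in [1]. Assume that $X$ has no mixed rows, counting any sign constraints $-x_j\le0$ among the rows. By Proposition 2.1(ii), a point is then admissible if and only if every index lies in the support of a tight packing row.

A *basis* at a vertex is a set $N$ of $n$ linearly independent tight rows. Write $c=\sum_{i\in N}y_ia_i$, so that $-y_i$ is the reduced cost of the slack of row $i$. Dantzig's rule releases a row with the most negative multiplier $y_i$, keeps the other rows of $N$ tight, and adds a row chosen by the ratio test.

Call $N$ *saturated* if every index lies in the support of a packing row of $N$. At a nondegenerate vertex, this just says that the vertex is admissible.

**Theorem 5.1.** *Suppose that $X$ has no mixed rows and that*
$$a_{ij}\ \ge\ \sum_{l=1}^m\max(-a_{lj},0)\qquad\text{whenever }a_{ij}>0. \tag{5.1}$$
*Let $c>0$. Started from a saturated basis, Dantzig's rule visits only saturated bases and traverses only admissible edges, however ties are broken.*

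Proof: Let $N$ be saturated and let row $i$ be released, so that $y_i=-\theta<0$ and $y_l\ge-\theta$ for all $l\in N$. It suffices to show that every index lies in the support of a packing row of $N\setminus\{i\}$.

If this fails for an index $j$, then $a_{ij}>0$ and $a_{lj}\le0$ for all other $l\in N$. By (5.1),
$$c_j=-\theta a_{ij}+\sum_{l\in N\setminus\{i\}}y_la_{lj}\le\theta\Bigl(-a_{ij}+\sum_{l\in N\setminus\{i\}}|a_{lj}|\Bigr)\le0,$$
contrary to $c>0$. ■

**Corollary 5.1.** *Let $X=\{x\ge0:Ax\le b\}$ be a polytope, where $A$ is a nonnegative integer matrix, and let $c>0$. Once Dantzig's rule reaches a nondegenerate admissible vertex, it never leaves $A(X)$.*

Proof: The right side of (5.1) equals $1$, and each positive entry of $A$ is at least $1$. ■

We have not seen the test problems mentioned in [1]. If they were nondegenerate problems of this common kind, solved by Dantzig's rule, then the corollary explains the observation. The next two examples show the role of (5.1).

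**Example 5.1.** The counterexample in [1] maximizes $2x_1+x_2$ subject to $4x_1+7x_2\ge18$, $x_1+2x_2\le5$ and $x\ge0$. It has no mixed rows, but it violates (5.1). At the admissible vertex $(1,2)$ the multipliers are $-3$ and $-10$, so the packing row is released.

If that row is rewritten as $5x_1+10x_2\le25$, then (5.1) holds. The multipliers become $-3$ and $-2$, and the method stays admissible. Any system without mixed rows can be made to satisfy (5.1) by scaling up its packing rows in this way.

**Example 5.2.** Condition (5.1) cannot be weakened by any constant factor. For $0<\alpha<1$, maximize $x_1+3x_2+\frac12(1-\alpha)x_3$ subject to
$$x_1+x_2+\alpha x_3\le2,\qquad x_1+2x_2\le3,\qquad x\ge0.$$
At the nondegenerate admissible vertex $(1,1,0)$, the multipliers are $-1$, $2$ and $-\frac12(1+\alpha)$. Dantzig's rule releases the first row and moves to $(0,\frac32,0)$, which is not admissible.

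## 6. DISCUSSION

Theorem 4.1 identifies exactly which restrictions on row types keep the admissible diameter subexponential. It leaves two gaps.

First, we have no matching lower bound in case (b). If $\Gamma$ contains $(3,0)$ and $(0,3)$, a polynomial upper bound for $\delta_\Gamma$ would prove the polynomial Hirsch conjecture. To see this, take any polytope with $m$ rows and introduce a variable for each partial sum of each row. For every variable $\xi$, old or new, introduce a copy $\xi'$ with $\xi+\xi'=0$. Using the copies, each equation defining a partial sum can be written with at most three nonzero coefficients, all positive. Replace each equation by two opposite inequalities, and impose the original right sides as bounds on the full sums. The resulting polytope is affinely isomorphic to the given one and has $O(m^2)$ rows with types in $\Gamma$. The equations $\xi+\xi'=0$ make all of its points admissible. In case (c), by contrast, the polynomial Hirsch bound is false for admissible graphs.

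Second, in case (c) we have determined the order of the exponent for the diameter, and also for improving polygonal paths, by Theorem 3.2(a) and Proposition 4.1. For improving paths along edges, we know only that the exponent lies between $\log m$ and $\log^2m$, up to constant factors. The proof of Theorem 3.2(b) does not close this gap, because replacing segments by edges need not preserve monotonicity.

Our results extend to any simplicial preference cone with nonempty interior, if types are read in coordinates along its extreme rays. We do not know the corresponding classification for the cones of vector maximization, which ignore some of the coordinates.

## 7. APPENDIX

We prove Lemma 3.1. Define
$$T(d,k)=\left(\tau+\tfrac12\right)2^k\binom{d+k}{k}-\tfrac12 .$$
Then $T(d,0)=\tau$, $T$ is nondecreasing in both arguments, and
$$T(d,k)=2T(d,k-1)+T(d-1,k)+1\qquad(d,k\ge1).$$

**Claim.** *Let $R,S\subseteq\mathcal H$ with $\dim F_R\le d$ and $|S|<2^k$, and let $x\in V\cap F_R$. Then at most $T(d,k)$ steps lead from $x$ to a point $y\in F_R$ that is $R$-optimal or satisfies $I(y)\not\subseteq R\cup S$.*

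Proof: We use induction on $d+k$. If $d=0$, take $y=x$. If $S$ is empty, take $y=x$ when $I(x)\ne R$, and use (H2) otherwise. This covers $k=0$.

Let $d,k\ge1$. Remove from $S$, and add to $R$, any member of $S$ that is tight throughout $F_R$. This changes neither $F_R$ nor $R\cup S$. We may therefore assume that $S$ is nonempty and that each face $F_{R\cup\{i\}}$ with $i\in S$ is empty or has dimension less than $d$. Let $\nu_i$ be the maximum of the objective on this face, with $\nu_i=-\infty$ if the face is empty.

Order $S$ by increasing $\nu_i$, and split it into a lower part $S_1$, a median element $i_0$ and an upper part $S_2$, with $|S_1|,|S_2|<2^{k-1}$. We proceed in four stages, and stop if the point reached at the end of a stage satisfies the conclusion of the claim.

1. Apply the claim to $R$ and $S_1$. Unless we stop, we reach a point $y^1\in F_R$ at which some $i\in\{i_0\}\cup S_2$ is tight.

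2. From $y^1$, apply the claim to $R\cup\{i\}$ and $S\setminus\{i\}$. Unless we stop, we reach a point $y^2\in F_R$ that has $c\cdot y^2=\nu_i\ge\nu_{i_0}$ and is not $R$-optimal.

3. By (H1), one step leads from $y^2$ to a point $y^3\in F_R$ with $c\cdot y^3>\nu_{i_0}$.

4. From $y^3$, apply the claim to $R$ and $S_2$, reaching $y^4\in F_R$. Since $c\cdot y^4>\nu_{i_0}$, no member of $S_1\cup\{i_0\}$ is tight at $y^4$. Hence $y^4$ is $R$-optimal or $I(y^4)\not\subseteq R\cup S$.

The four stages use at most $2T(d,k-1)+T(d-1,k)+1=T(d,k)$ steps. ■

Now take $R=\emptyset$, $S=\mathcal H$, $d=n$ and $k=\lceil\log(M+1)\rceil$. The point given by the claim must be optimal over $X$. Since $\binom{n+k}{k}\le(n+1)^k$, the number of steps is at most $(\tau+1)K(M)$. This proves Lemma 3.1. ■
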